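# Irreducible continuous Cartesian P₀ mappings are differentiable almost everywhere, with an application to generalized complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized complementarity problems over symmetric cones have been studied under two kinds of hypotheses: Cartesian P-type properties and H-differentiability. We ask how much of the second follows from the first. Say that a block $u$ influences a block $v$ at a point if $F_v$ has a nonzero approximate lower slope there along some coordinate of $x_u$. We prove that, for a continuous Cartesian $P_0$ mapping $F$ and at almost every point, $F_u$ is Fréchet differentiable jointly in $x_u$ and in all the blocks that $u$ influences, directly or through a chain. In particular, $F$ is differentiable at almost every point where it is irreducible, meaning that its influence graph is strongly connected. Examples show that no further blocks can be included in general, and that upper slopes cannot replace lower ones. We apply the theorem to continuous pairs with the relatively Cartesian $P_0$-property and, under the relatively Cartesian $P$-property, to the solution map of the complementarity problem. We also show that continuous pairs with the relatively uniform Cartesian $P$-property are differentiable almost everywhere.

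**Keywords:** Generalized complementarity problems; Symmetric cone; Cartesian $P_0$-property; H-differentiability; Mignot's theorem

## 1. Introduction

Let $J$ be a Euclidean Jordan algebra of dimension $n$, let $K$ be its symmetric cone, and let $f,g:J\to J$ be continuous. The generalized complementarity problem GSCCP$(f,g)$ asks for $x\in J$ with

$$f(x)\in K,\qquad g(x)\in K,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

The algebra splits orthogonally into simple factors, $J=J_1\times\cdots\times J_m$, and the cone splits as $K=K_1\times\cdots\times K_m$; see Ref. [1]. We call the factors *blocks*. The Cartesian $P$- and $P_0$-properties are block versions of the properties of Moré and Rheinboldt [2]; see Refs. [3,4]. They ask for a monotonicity inequality in just one block, which may change with the pair of points.

H-differentiability was introduced by Gowda and Ravindran [5]. It was related to $P$- and $P_0$-functions in Ref. [6] and applied to generalized complementarity problems in Ref. [7]. Tang and Ma [8] treated (1.1) for H-differentiable $f$ and $g$, and introduced relative Cartesian properties of the pair $(f,g)$. In these works H-differentiability is a hypothesis. This suggests a question: *to what extent do the Cartesian properties already force it?*

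For one block, Cartesian $P_0$ means monotone, and monotone mappings are differentiable almost everywhere by Mignot's theorem [9]; see also Ref. [10]. With two blocks this fails. The mapping

$$F(x_1,x_2)=(x_1+w(x_2),\ x_2) \tag{1.2}$$

is a $P$-function for every continuous $w$, and it may be H-differentiable nowhere.

The known positive results use structure that a $P_0$ mapping need not have. Mignot's proof needs a Lipschitz resolvent. The theorems of Refs. [11,12] concern real functions that are monotone along a cone with nonempty interior. The Gehring–Lehto theorem [13] concerns planar open mappings all of whose partial derivatives exist almost everywhere.

In this paper, we show that the roughness in (1.2) is possible only because $x_1$ does not act back on $F_2$. Theorem 3.1 states that, for a continuous Cartesian $P_0$ mapping and at almost every point, **each component $F_u$ is Fréchet differentiable in the variables that its own block reaches through the influence graph.** For example, if a continuous $P_0$-function on $\mathbb R^n$, $n\ge2$, has nonzero partial derivatives

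$$\partial F_2/\partial x_1,\quad \partial F_3/\partial x_2,\quad \dots,\quad \partial F_1/\partial x_n$$

on a set, then it is Fréchet differentiable almost everywhere on that set. No Lipschitz, Sobolev or uniformity assumption is made. The case $m=1$ is Mignot's theorem for continuous mappings. To our knowledge the theorem is new for $m\ge2$, even with scalar blocks.

Combining a volume derivative with Stepanov's theorem is a classical device for quasiconformal mappings; see Ref. [14]. There, bounded distortion turns a volume bound into an oscillation bound. Here that step is made by solving variational inequalities on random boxes.

Section 2 gives the definitions and the standard results we use. Section 3 proves the main theorem. Section 4 treats pairs $(f,g)$ and the solution map of (1.1), which is the only place where the cone enters. Section 5 shows that the results are sharp.

We fix an orthonormal basis $e_1,\dots,e_n$ of $J$ such that $\{e_i:i\in I_v\}$ spans $J_v$. The results hold for every such choice. Subscripts, as in $x_v$, denote blocks. Superscripts, as in $x^i$ and $x^S=(x^i)_{i\in S}$, denote coordinates. We write $|A|$ for Lebesgue measure in the relevant dimension and $Q(x,r)=x+[-r,r]^n$. The projections of $z$ onto $K$ and $-K$ are $[z]_+$ and $[z]_-$. "Differentiable" means Fréchet differentiable.

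## 2. Preliminaries

**Definition 2.1** (Ref. [5]). A nonempty set $T$ of linear maps is an *H-differential* of $h$ at $x$ if every sequence $y_k\to x$ has a subsequence along which
$$h(y_k)-h(x)-A(y_k-x)=o(\|y_k-x\|)$$
for some $A\in T$. If such a set exists, $h$ is *H-differentiable* at $x$.

We use the known fact that $h$ is H-differentiable at $x$ exactly when

$$\limsup_{y\to x}\frac{\|h(y)-h(x)\|}{\|y-x\|}<\infty. \tag{2.1}$$

Necessity is immediate. For sufficiency, pass to a subsequence along which the directions converge to $d$ and the difference quotients to $b$, and choose $A$ with $Ad=b$. Similarly, if $h$ has an H-differential at $x$ consisting of nonsingular maps, then $x$ lies in

$$E(h):=\Big\{x:\ \liminf_{y\to x}\frac{\|h(y)-h(x)\|}{\|y-x\|}>0\Big\}. \tag{2.2}$$

**Definition 2.2.** Let $f,g$ be defined on an open set $\Omega\subset J$, and put
$$p_v(x,y)=\langle f_v(x)-f_v(y),\,g_v(x)-g_v(y)\rangle .$$
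The pair $(f,g)$ has the

- *relatively Cartesian $P_0$-property* if for all $x\ne y$ there is $v$ with $g_v(x)\ne g_v(y)$ and $p_v(x,y)\ge0$;
- *relatively Cartesian $P$-property* if $\max_v p_v(x,y)>0$ for all $x\neq y$;
- *relatively uniform Cartesian $P$-property* if there is $\rho>0$ with $\max_v p_v(x,y)\ge\rho\|x-y\|^2$ for all $x,y$.

A single mapping $F$ has the corresponding Cartesian property if $(F,\mathrm{id})$ has it.

**Definition 2.3.** Let $F:\Omega\to J$ be continuous. The *approximate lower slope* $a_{vj}(x)$ is the supremum of the numbers $c\ge 0$ for which

$$\{t\in\mathbb R:\ \|F_v(x+te_j)-F_v(x)\|<c|t|\}$$

has density zero at $t=0$. The *influence graph* $G(x)$ has vertices $1,\dots,m$, and has an arc $u\to v$, $u\ne v$, when $a_{vj}(x)>0$ for some $j\in I_u$. The set $R_u(x)$ consists of $u$ and the vertices reachable from $u$ by directed paths. We call $F$ *irreducible* at $x$ if $G(x)$ is strongly connected.

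If $\partial F_v/\partial x^j$ exists at $x$, then $a_{vj}(x)$ is its norm. The definition does not require this derivative to exist, and $a_{vj}(x)=\infty$ is allowed. For a matrix, irreducibility is the usual block irreducibility.

The following results are standard. For (i) and (ii) see Ref. [3, Chapter 2], for (iii) see Ref. [15, Chapter 7], and for (iv) see Ref. [16, 3.1.8, 3.1.9, 3.2.3].

**Theorem 2.4.** *Let $\Omega\subset\mathbb R^n$ be open.*

(i) (Invariance of domain) *A continuous injection $\Omega\to\mathbb R^n$ is a homeomorphism onto an open set.*

(ii) (Hartman–Stampacchia) *If $B\subset\mathbb R^n$ is nonempty, compact and convex and $h:B\to\mathbb R^n$ is continuous, then some $z\in B$ satisfies $\langle h(z),x-z\rangle\ge0$ for all $x\in B$.*

(iii) (Lebesgue) *Let $\mu$ be a Borel measure on $\Omega$ that is finite on compact sets. For almost every $x$ there is $D_0<\infty$ such that $\mu(A)\le D_0|A|+o(r^n)$ as $r\to0$, uniformly over Borel sets $A\subset Q(x,r)$.*

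(iv) (Stepanov; area inequality) *Let $h:\Omega\to\mathbb R^l$ be continuous, and let $C$ be the set where (2.1) holds. Then $h$ is differentiable almost everywhere in $C$. If $l=n$, then $|h(A)|\le\int_A|\det h'|$ for every measurable $A\subset C$.*

## 3. Differentiability of Cartesian P₀ mappings

**Theorem 3.1.** *Let $\Omega\subset J$ be open, and let $F:\Omega\to J$ be continuous with the Cartesian $P_0$-property. Then for almost every $x\in\Omega$ and every $u$, the mapping $F_u$ is differentiable at $x$ jointly in the variables $(x_v)_{v\in R_u(x)}$.*

*In particular, $F$ is differentiable, and hence H-differentiable, at almost every point where it is irreducible.*

Replacing $F$ by $F+\mathrm{id}$ changes neither the influence graph nor the conclusion, and $F+\mathrm{id}$ has the Cartesian $P$-property. Until the end of the proof we therefore assume that $F$ has the Cartesian $P$-property.

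For a nonempty $S\subset\{1,\dots,n\}$, let $H_S(x)$ have coordinates $F^i(x)$ for $i\in S$ and $x^i$ for $i\notin S$. If $H_S(x)=H_S(y)$, then every product $(x^i-y^i)(F^i(x)-F^i(y))$ vanishes, so $x=y$. By Theorem 2.4(i),

$$\mu_S(A)=|H_S(A)|,\qquad \mu=\sum_{S\ne\emptyset}\mu_S \tag{3.1}$$

define Borel measures on $\Omega$ that are finite on compact sets.

Given $y\in\Omega$ and positive numbers $s_1,\dots,s_m$, put $s^i=s_v$ for $i\in I_v$ and

$$W=W(y,s)=\prod_{i=1}^n[y^i-2s^i,\ y^i+2s^i].$$

In the next two lemmas we assume $W\subset\Omega$. Call a box $B=\prod_i[a^i,b^i]$ *admissible* if $y^i-a^i$ and $b^i-y^i$ lie in $[s^i,2s^i]$ for all $i$. A *face* $C$ of $B$ is obtained by choosing a nonempty set $S(C)$ of free coordinates and fixing each other coordinate at $a^i$ or $b^i$. Thus $B$ is a face, while its vertices are not.

**Lemma 3.2.** *Let $B$ be admissible, let $\tau>0$, and suppose that*

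$$\sum_{C\text{ face of }B}\ \frac{|F^{S(C)}(C)|}{\prod_{i\in S(C)}2\tau s^i}<1, \tag{3.2}$$

*where each numerator is a measure in $\mathbb R^{S(C)}$. Then there are a vertex $z$ of $B$ and a block $v$ such that*
$$\|F_v(z)-F_v(y)\|\le3n\tau s_v .$$

**Proof.** Let $\Theta=\prod_i[F^i(y)-\tau s^i,F^i(y)+\tau s^i]$. For a face $C$ with $S=S(C)$, the proportion of $\theta\in\Theta$ satisfying $\theta^S\in F^S(C)$ is at most the corresponding term of (3.2). Hence some $\theta\in\Theta$ satisfies $\theta^{S(C)}\notin F^{S(C)}(C)$ for every face $C$.

By Theorem 2.4(ii) there is $z\in B$ with

$$\langle F(z)-\theta,\ x-z\rangle\ge0\qquad(x\in B). \tag{3.3}$$

Let $S=\{i:a^i<z^i<b^i\}$. Then (3.3) gives $F^S(z)=\theta^S$. By the choice of $\theta$, the set $S$ is empty, so $z$ is a vertex.

Apply (3.3) to the point obtained from $z$ by replacing $z^i$ with $y^i$. Since $|z^i-y^i|\ge s^i$, we get

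$$(z^i-y^i)(F^i(z)-\theta^i)\le-s^i\,|F^i(z)-\theta^i|\qquad(1\le i\le n).$$

The Cartesian $P$-property now gives a block $v$ with

$$
\begin{aligned}
0&<\langle z_v-y_v,F_v(z)-\theta_v\rangle+\langle z_v-y_v,\theta_v-F_v(y)\rangle\\
&\le-s_v\|F_v(z)-\theta_v\|+2n\tau s_v^2 .
\end{aligned}
$$

Thus $\|F_v(z)-\theta_v\|\le2n\tau s_v$. Since $\|\theta_v-F_v(y)\|\le n\tau s_v$, the lemma follows. □

The constants in the next lemma do not depend on the ratios of the $s_v$. This will allow us to choose those ratios afterwards.

**Lemma 3.3.** *Suppose that $\mu(W)\le D|W|$ with $D\ge1$. Put $L=3n8^nD$, $\gamma=4^{-n}/2$ and*

$$Z_v=\{z\in W:\ \|F_v(z)-F_v(y)\|\le Ls_v\}.$$

*Then $|Z_1\cup\dots\cup Z_m|\ge\gamma|W|$.*

**Proof.** Put $\tau=8^nD$ and $P=\prod_i s^i$, so that $|W|=4^nP$. Choose an admissible box at random, with the $2n$ endpoints independent and uniform in their permitted intervals.

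For $\xi\in\mathbb R^{S^c}$, let

$$\sigma_S(\xi)=\big|\{F^S(x):x\in W,\ x^{S^c}=\xi\}\big|.$$

This is the measure of a section of the compact set $H_S(W)$, so $\int\sigma_S=\mu_S(W)$. When $S^c$ is empty, $\sigma_S$ is simply the number $\mu_S(W)$.

There are $2^{n-|S|}$ faces with free set $S$. For each of them, the vector $\xi$ of fixed coordinates is uniform on a box of volume $\prod_{i\notin S}s^i$, and $|F^S(C)|\le\sigma_S(\xi)$. Therefore the sum in (3.2) is bounded by a random variable whose expectation is at most

$$\sum_{S\ne\emptyset}\frac{2^{n-|S|}\mu_S(W)}{(2\tau)^{|S|}P}\le\frac{2^n\mu(W)}{4\tau P}\le\frac{8^nD}{4\tau}=\frac14 .$$

By Markov's inequality and Lemma 3.2, with probability at least $1/2$ some vertex lies in $Z=\bigcup_vZ_v$.

The $2^n$ vertices are uniformly distributed on pairwise disjoint boxes, each of volume $P$. The probability that some vertex lies in $Z$ is thus at most $|Z|/P$. Hence $|Z|\ge P/2=\gamma|W|$. □

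**Proof of Theorem 3.1.** Fix $u$. Steps 1–4 treat the points where $R_u(x)=\{1,\dots,m\}$.

*Step 1: a countable decomposition.* Put $\eta=\gamma/(4m)$. Fix a directed spanning tree on $\{1,\dots,m\}$ with root $u$. Let $\pi(v)$ be the parent of $v\ne u$, and let $d(v)$ be the depth of $v$, with $d(u)=0$. Fix also indices $j(v)\in I_{\pi(v)}$ for $v\neq u$, and an integer $k\ge1$.

Let $X$ be the set of $x\in\Omega$ with $\operatorname{dist}(x,J\setminus\Omega)>1/k$ such that

$$\Big|\Big\{t\in[-\ell,\ell]:\ \|F_v(x+te_{j(v)})-F_v(x)\|<\frac{|t|}{k}\Big\}\Big|\le\eta\ell \tag{3.4}$$

for all $v\ne u$ and $0<\ell\le1/k$. The left side is lower semicontinuous in $x$ by Fatou's lemma, so $X$ is Borel.

Every point at which $u$ reaches all the vertices belongs to one of these countably many sets. By Theorem 2.4(iv), it suffices to prove (2.1) for $F_u$ at almost every point of $X$.

*Step 2: the shape of the boxes.* Let $x_0\in X$ be a density point of $X$ at which Theorem 2.4(iii) holds for the measure $\mu$ in (3.1). Put $D=D_0+1$ and $L=3n8^nD$. Choose $\varepsilon\in(0,1)$ with $kL\varepsilon\le\eta$, and for $r>0$ set

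$$s_v=\varepsilon^{d(v)}r .$$

For every $y\in Q(x_0,r)$, the box $W=W(y,s)$ lies in $Q(x_0,3r)$ and has volume $cr^n$, where $c>0$ is independent of $r$ and $y$. Consequently, for all sufficiently small $r$ and all $y\in Q(x_0,r)$,

$$W\subset\Omega,\qquad 4r\le1/k,\qquad \mu(W)\le D|W|,\qquad |W\setminus X|\le\eta|W|. \tag{3.5}$$

Fix such $r$ and $y$, and let $Z_v$ be as in Lemma 3.3.

*Step 3: only the root block can account for Lemma 3.3.* Let $v\ne u$. A line parallel to $e_{j(v)}$ that meets $W$ does so in a segment of length $\ell=4s_{\pi(v)}\le1/k$. Suppose this segment contains a point $z_0\in Z_v\cap X$. Every point $z_0+te_{j(v)}$ of $Z_v$ then satisfies $|t|\le\ell$ and

$$\|F_v(z_0+te_{j(v)})-F_v(z_0)\|\le2Ls_v .$$

So either $|t|\le2kLs_v$, or $t$ belongs to the set in (3.4) for $x=z_0$. The part of the segment in $Z_v$ therefore has length at most

$$4kLs_v+\eta\ell=(kL\varepsilon+\eta)\ell\le2\eta\ell .$$

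Fubini's theorem gives $|Z_v\cap X|\le2\eta|W|$. By Lemma 3.3 and (3.5),

$$|Z_u|\ge\gamma|W|-|W\setminus X|-\sum_{v\ne u}|Z_v\cap X|\ge(\gamma-2m\eta)|W|=\frac{\gamma}{2}|W|.$$

Since $s_u=r$, we have shown that for all small $r$ and *every* $y\in Q(x_0,r)$,

$$\big|\{z\in Q(x_0,3r):\ \|F_u(z)-F_u(y)\|\le Lr\}\big|\ge\frac{\gamma c}{2}\,r^n. \tag{3.6}$$

*Step 4: packing.* Suppose that the values of $F_u$ at $y_1,\dots,y_N\in Q(x_0,r)$ are pairwise more than $2Lr$ apart. The corresponding sets in (3.6) are disjoint, so

$$N\le N_0:=\frac{2\cdot6^n}{\gamma c}.$$

Let $M$ be the maximum of $\|F_u(y)-F_u(x_0)\|$ over $Q(x_0,r)$. This continuous function takes every value in $[0,M]$. Choosing points where it equals $0,3Lr,6Lr,\dots$ gives $\lfloor M/(3Lr)\rfloor+1\le N_0$. Hence $M\le3LN_0r$ for all small $r$, which is (2.1) for $F_u$ at $x_0$.

*Step 5: general reachable sets.* Fix a set $R$ of blocks containing $u$, and freeze the variables outside $R$. The mapping $(x_v)_{v\in R}\mapsto(F_v(x))_{v\in R}$ is continuous and has the Cartesian $P_0$-property on the resulting open slice. Its influence graph is the subgraph of $G(x)$ induced on $R$. Where $R_u(x)=R$, the root $u$ reaches every vertex of this subgraph.

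Consider the set of $x$ at which $R_u(x)=R$ but $F_u$ is not differentiable in $(x_v)_{v\in R}$. It is Borel, because for continuous $F$ both conditions can be expressed using countably many radii and tolerances. By Steps 1–4 all its slices are null, so it is null by Fubini's theorem. There are finitely many choices of $u$ and $R$, and the proof is complete. □

**Corollary 3.4.** *Let $F:\Omega\to J$ be continuous with the Cartesian $P_0$-property. The following hold at almost every $x\in\Omega$.*

(a) *Either $F$ is differentiable at $x$, or there is a nonempty proper set $R$ of blocks such that $a_{vj}(x)=0$ for all $v\notin R$ and $j\in\bigcup_{u\in R}I_u$.*

(b) *If an arc $u\to v$ lies on a directed cycle of $G(x)$, then $F_v$ is differentiable in $x_u$ at $x$.*

**Proof.** In (a), if $F$ is not irreducible at $x$, take for $R$ a proper set of the form $R_u(x)$. In (b), we have $u\in R_v(x)$. □

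## 4. Pairs of mappings and the solution map of GSCCP

Let $f,g:J\to J$ be continuous with the relatively Cartesian $P_0$-property. Then $g$ is injective, so it is a homeomorphism onto an open set $\Omega=g(J)$. The mapping $F=f\circ g^{-1}$ is continuous and has the Cartesian $P_0$-property on $\Omega$. We define the *influence graph of $(f,g)$ at $x$* to be that of $F$ at $g(x)$.

The next lemma is the inversion argument behind Mignot's theorem [9], in pointwise form.

**Lemma 4.1.** *Let $h:J\to J$ be continuous and injective. Then $E(h)\cap h^{-1}(N)$ is null for every null set $N$, and $h$ is differentiable almost everywhere in $E(h)$.*

**Proof.** The inverse $h^{-1}$ is continuous on the open set $h(J)$ and satisfies (2.1) on $h(E(h))$. By the area inequality, it maps null subsets of $h(E(h))$ to null sets. This is the first assertion.

By Theorem 2.4(iv), the points of $h(E(h))$ at which $h^{-1}$ is not differentiable, or has a singular derivative, also have null image under $h^{-1}$. For almost every $x\in E(h)$, therefore, $h^{-1}$ has a nonsingular derivative at $h(x)$. Its continuous inverse $h$ is then differentiable at $x$. □

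**Theorem 4.2.** *Let $f,g:J\to J$ be continuous with the relatively Cartesian $P_0$-property.*

(a) *For almost every $x\in E(g)$, the mapping $g$ is differentiable at $x$, and so is each $f_u$ for which $u$ reaches every vertex in the influence graph of $(f,g)$ at $x$. This applies in particular to almost every point where $g$ has an H-differential consisting of nonsingular maps.*

(b) *Both $f$ and $g$ are differentiable at almost every $x$ satisfying*

$$\liminf_{y\to x}\frac{\max_vp_v(x,y)}{\|x-y\|^2}>0. \tag{4.1}$$

*In particular, they are differentiable almost everywhere if they have the relatively uniform Cartesian $P$-property.*

**Proof.** (a) Let $N$ be the exceptional null set of Theorem 3.1 for $F=f\circ g^{-1}$. By Lemma 4.1, for almost every $x\in E(g)$ we have $g(x)\notin N$ and $g$ is differentiable at $x$. Apply the chain rule to $f_u=F_u\circ g$. The last sentence follows from (2.2).

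(b) For $\lambda\in\{1,2\}$, put $h_\lambda=f+\lambda g$, and write $\Delta$ for the increment between two distinct points. The block supplied by Definition 2.2 satisfies
$$\langle\Delta (h_\lambda)_v,\Delta g_v\rangle\ge\lambda\|\Delta g_v\|^2>0,$$
so $h_\lambda$ is injective. Moreover, for every $v$,

$$\|\Delta h_\lambda\|^2\ge\|\Delta f_v+\lambda\Delta g_v\|^2\ge4\lambda\langle\Delta f_v,\Delta g_v\rangle .$$

Thus (4.1) implies $x\in E(h_1)\cap E(h_2)$. Now apply Lemma 4.1, noting that $f=2h_1-h_2$ and $g=h_2-h_1$. □

We next perturb (1.1). The following result assumes no differentiability of the data.

**Theorem 4.3.** *Let $f,g:J\to J$ be continuous with the relatively Cartesian $P$-property, and let $U$ be the set of $q\in J$ for which GSCCP$(f-q,g)$ is solvable. Then $U$ is open (possibly empty), and for $q\in U$ the solution $x(q)$ is unique. The mapping $Y(q)=g(x(q))$ is continuous and has the Cartesian $P_0$-property.*

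*Consequently, for almost every $q\in U$ and every $u$, the component $Y_u$ is differentiable at $q$ jointly in $q_u$ and all the $q_v$ that $u$ reaches in the influence graph of $Y$ at $q$.*

**Proof.** Let $x,x'$ be solutions for $q,q'$. Complementarity holds in each block and each $K_v$ is self-dual, so

$$\big\langle (f_v(x)-q_v)-(f_v(x')-q'_v),\ g_v(x)-g_v(x')\big\rangle\le0 .$$

Equivalently,

$$p_v(x,x')\le\langle q_v-q_v',\ g_v(x)-g_v(x')\rangle\qquad(1\le v\le m). \tag{4.2}$$

Taking $q=q'$ proves uniqueness.

On the open set $\{z:[z]_+\in g(J)\}$, consider Robinson's normal map (see Ref. [3])

$$N(z)=f\big(g^{-1}([z]_+)\big)+[z]_- .$$

By Moreau's decomposition, $N(z)=q$ holds exactly when $z=g(x)-f(x)+q$ for a solution $x$ of GSCCP$(f-q,g)$, and then $g(x)=[z]_+$. So $N$ is a continuous injection with range $U$. By Theorem 2.4(i), $U$ is open and $Y(q)=[N^{-1}(q)]_+$ is continuous.

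Let $q\ne q'$. If $x(q)=x(q')$, any block with $q_v\neq q'_v$ verifies the Cartesian $P_0$-property. Otherwise (4.2) gives a block with $\langle q_v-q'_v,Y_v(q)-Y_v(q')\rangle>0$. Theorem 3.1 now applies to $Y$. □

## 5. Sharpness of the results

For $0<\alpha<1$, let
$$w_\alpha(t)=\sum_{k\ge0}2^{-\alpha k}\cos(2^k\pi t).$$
This function is $\alpha$-Hölder and satisfies (2.1) at no point; see Hardy [17].

The first example shows that $R_u(x)$ cannot be enlarged in Theorem 3.1.

**Proposition 5.1.** *Let $\mathcal G$ be a directed graph without loops on $\{1,\dots,m\}$, and let $R$ consist of a vertex $u$ and the vertices reachable from it. There is a continuous $F:J\to J$ with the Cartesian $P$-property such that, at every $x$:*

- *the arcs of $G(x)$ starting in $R$ are exactly those of $\mathcal G$ starting in $R$, so $R_u(x)=R$;*
- *for each $v\notin R$, the component $F_u$ is not H-differentiable in $x_v$.*

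**Proof.** Choose one basis vector $b_v$ in each $J_v$, and put

$$F(x)=x+\frac1{2m^2}\sum_{(v\to v')\in\mathcal G,\ v\in R}\langle x,b_v\rangle b_{v'}+\sum_{v\notin R}w_{1/2}(\langle x,b_v\rangle)\,b_u .$$

No arc leaves $R$, so $F_v(x)=x_v$ for $v\notin R$. If $x$ and $y$ differ in such a block, that block verifies the Cartesian $P$-property. Otherwise the last sum cancels, and $\langle x-y,F(x)-F(y)\rangle\ge\frac12\|x-y\|^2$.

The mapping is affine in the variables of $R$, which gives the assertion on arcs. The last assertion follows from the property of $w_{1/2}$. □

The next example shows that influence cannot be defined by upper slopes. With that definition the mapping below would be irreducible on a set of positive measure, yet it is H-differentiable at no point of that set. The construction alternates the direction of the dependence from one scale to the next.

**Proposition 5.2.** *Let $J=\mathbb R\times\mathbb R$. There are a continuous $P$-function $F:J\to J$ and a set $A$ with $|A|\ge1/2$ such that, for all $x\in A$,*

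$$\limsup_{t\to0}\frac{|F_1(x+te_2)-F_1(x)|}{|t|}=\limsup_{t\to0}\frac{|F_2(x+te_1)-F_2(x)|}{|t|}=\infty .$$

**Proof.** Put $\lambda_k=\frac12-2^{-k-1}$. We construct Lipschitz maps $\varphi^{(k)}:\mathbb R^2\to\mathbb R^2$ and decreasing open sets $U_k\subset(0,1)^2$ with $|U_k|>1/2$. Each $\varphi^{(k)}$ will be locally constant on $U_k$, and for all $x\ne y$ there will be an index $i$ with

$$x_i\ne y_i,\qquad|\varphi^{(k)}_i(x)-\varphi^{(k)}_i(y)|\le\lambda_k|x_i-y_i|. \tag{5.1}$$

Start with $\varphi^{(0)}=0$, $U_0=(0,1)^2$ and $\beta_0=1$. We describe step $k$ for odd $k$. For even $k$, exchange the two coordinates.

Write $\varphi=\varphi^{(k-1)}$, let $\Lambda\ge1$ be a Lipschitz constant of $\varphi$, and put $\varepsilon=\lambda_k-\lambda_{k-1}$. Choose an open set $V$ with $|V|>1/2$ and $\overline V\subset U_{k-1}$. Choose a Lipschitz function $\chi:\mathbb R^2\to[0,1]$, compactly supported in $U_{k-1}$ and equal to $1$ near $\overline V$.

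Take $\delta>0$ so small that $\varphi$ is constant on each ball of radius $2\delta$ centred in $\operatorname{supp}\chi$, and that $\chi=1$ within distance $\delta$ of $V$. Put $\delta'=\varepsilon\delta/\Lambda$, and choose $\beta_k>0$ with

$$\beta_k\operatorname{Lip}(\chi)\le\varepsilon,\qquad\beta_k\le\varepsilon\delta',\qquad\beta_k\le\beta_{k-1}/10 .$$

Let $\omega:\mathbb R\to[0,1]$ be continuous, piecewise linear, $1$-periodic and onto. Define

$$\psi(x)=\beta_k\,\chi(x)\,\omega(kx_2/\beta_k),\qquad\varphi^{(k)}=\varphi+\psi e_1 .$$

Let $U_k$ be the set of $x\in V$ such that $\omega$ is constant near $kx_2/\beta_k$. Then $\varphi^{(k)}$ is locally constant on $U_k$. We take the intervals on which $\omega$ is nonconstant so short that $|U_k|>1/2$.

To verify (5.1), we may assume $x\in\operatorname{supp}\chi$, since nothing changes if both points lie outside this set. There are three cases.

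1. Suppose $\|x-y\|<2\delta$, so that $\varphi(x)=\varphi(y)$. If $x_2\ne y_2$, take $i=2$. Otherwise take $i=1$, using $|\psi(x)-\psi(y)|\le\varepsilon|x_1-y_1|$.

2. Suppose $|x_1-y_1|\ge\delta'$. Then $|\psi(x)-\psi(y)|\le\beta_k\le\varepsilon|x_1-y_1|$, so the index from step $k-1$ still works.

3. Otherwise $|x_1-y_1|<\delta'\le\delta$ and $|x_2-y_2|\ge\delta$. Apply (5.1) at step $k-1$ to $x$ and $(x_1,y_2)$. This gives
$$|\varphi_2(x)-\varphi_2(y)|\le\lambda_{k-1}|x_2-y_2|+\Lambda\delta'\le\lambda_k|x_2-y_2|,$$
so $i=2$ works.

The maps $\varphi^{(k)}$ converge uniformly to a continuous $\varphi^{(\infty)}$. For each pair $x\neq y$, one index occurs in (5.1) infinitely often, so the limit satisfies (5.1) with constant $1/2$. Hence $F=\mathrm{id}+\varphi^{(\infty)}$ is a $P$-function.

Let $A=\bigcap_kU_k$, so $|A|\ge1/2$. For $x\in A$ and odd $k$, there is $t\in(0,\beta_k/k]$ such that the $k$th term $\psi$ changes by at least $\beta_k/2$ between $x$ and $x+te_2$. Since $t<\delta$, the sum of the earlier terms does not change. The later terms change by at most $\sum_{l>k}\beta_l\le\beta_k/9$. Therefore
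$$|F_1(x+te_2)-F_1(x)|/t\ge k/3 .$$
Even values of $k$ give the assertion for $F_2$. □

Finally, we consider the hypotheses of Theorem 4.2.

**Proposition 5.3.** *Let $J=\mathbb R\times\mathbb R$.*

(a) *There is a continuous pair with the relatively Cartesian $P$-property whose influence graph is everywhere strongly connected, but for which $f$ is nowhere H-differentiable. Thus the restriction to $E(g)$ in Theorem 4.2(a) cannot be dropped.*

(b) *For every $p>2$ there are $\rho>0$ and a continuous, nowhere H-differentiable $P$-function $F$ such that*
$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\rho\|x-y\|^p\qquad(\|x-y\|\le1).$$
*Thus the exponent $2$ in Theorem 4.2(b) cannot be increased.*

**Proof.** Fix $p>2$ and put $\alpha=2/p$. Let $F$ be the mapping (1.2) with $w=w_\alpha$, and let $C$ be a Hölder constant of $w$.

For (a), take $g=F$ and $f=Mg$, where $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Then $f\circ g^{-1}=M$ is positive definite and irreducible, while $f$ satisfies (2.1) nowhere.

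For (b), put $d=x-y$. If $|d_1|\ge2C|d_2|^\alpha$, the maximum is at least $\max(d_1^2/2,d_2^2)\ge\|d\|^2/3$. Otherwise $\|d\|\le(2C+1)|d_2|^\alpha$, and the maximum is at least $d_2^2\ge(2C+1)^{-p}\|d\|^p$. □
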